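\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gauss}{\mathrm{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nustar}{\nu^{\star}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Computational universality in KL of Diffusion Flow Matching}
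\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Convergence guarantees for Diffusion Flow Matching (DFM) assume that a neural network approximates the drift of a Markovian projection. For score-based models this assumption can fail for every network of polynomial size, even when the target is easy to sample. We show that the freedom to choose a coupling removes this obstruction. Let the target be the law of $G(S)+s\xi$ on $\R^d$, where $S$ consists of $k$ random bits, $\xi$ is standard Gaussian and $G$ is an arbitrary bounded generator. If $k\le sd/\mathrm{polylog}$ and the bridge noise is polynomially small, we construct a coupling with the standard Gaussian whose exact drift is approximated by one copy of $G$ placed between two polynomial-size networks that do not depend on $G$. The resulting model reaches the target in Kullback--Leibler divergence in polynomially many steps, without early stopping. With an explicit non-Gaussian base, $k\le d/\mathrm{polylog}$ suffices. Conversely, for pseudorandom generators no coupling with small mutual information has an efficient drift. This excludes independent couplings and minibatch couplings of polynomial batch size.
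\end{abstract}

\maketitle

\section{Introduction}

Many generative models turn a sample from a base distribution $\mu$ into a sample from a target $\nustar$ by following a differential equation whose drift is fitted by regression. Their convergence theory is conditional: if a network is close in $\mathrm{L}^2$ to the solution of the regression problem, then the output is close to $\nustar$. Such a statement gives an efficient sampler only when a small network with this property exists.

For score-based generative models (SGMs), the conditional theory now needs almost no assumption on the data \cite{CCLLSZ,BDDD,CDG}. The regression problem, however, is dictated by the target: it asks for the optimal estimate of a sample of $\nustar$ observed in independent Gaussian noise. This can be much harder than sampling. There is strong evidence that it is intractable for simple latent variable models, such as sparse rank-one matrices \cite{KV,MV}. Accordingly, the approximation theorems available for general latent variable models use networks of size exponential in the latent dimension \cite{CHZW,YP}.

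Flow Matching \cite{Lipman,LGL,ABV} lets the user choose the base $\mu$ and a coupling $\pi$ of $\mu$ and $\nustar$. The two endpoints are joined by a bridge, and the drift to be learned is that of the Markovian projection of the resulting process. For Brownian bridges this is Diffusion Flow Matching (DFM). Gentiloni Silveri, Conforti and Durmus \cite{GCD} proved that DFM converges in Kullback--Leibler (KL) divergence for every coupling with suitably integrable scores, again under a drift-approximation assumption. Since their theorem leaves the coupling free, it raises a question with no counterpart for SGMs:
\begin{quote}
\emph{If $\nustar$ is produced by a small generator, is there a coupling for which the drift-approximation assumption holds with a small network?}
\end{quote}
The difficulty is that the drift is a conditional expectation given the current position only. To use the generator, the network has to find the latent variable from this position, and the generator may be impossible to invert efficiently.

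\medskip\noindent\textbf{Our contribution.}
We answer the question positively for Gaussian-smoothed generators with short enough input, with no structural assumption on the generator. Theorem~\ref{th:gauss} treats the standard Gaussian base. For every $G:\{\pm1\}^k\to[-1,1]^d$ and smoothing level $s$ with $k\le sd/\mathrm{polylog}$, it gives a coupling whose drift is approximated by a network making \emph{one} call to $G$, with polynomial overhead. Theorem~\ref{th:base} removes the factor $s$ by changing the base in $k$ coordinates. Theorem~\ref{th:lower} shows that, for pseudorandom $G$, the two endpoints have to share a large amount of information. For exponentially secure $G$, the amount used by our coupling is optimal up to logarithmic factors.

These results concern what DFM can represent. The coupling uses the latent variable, and we do not claim that it can be found efficiently from samples of $\nustar$ alone.

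\medskip\noindent\textbf{Notation.}
We write $\Pi(\mu,\nustar)$ for the set of couplings, $\norm{\cdot}$ for the Euclidean norm, $\varphi$ for the density of $\gauss(0,1)$ and $\varphi_q$ for that of $\gauss(0,q)$. The letters $C,c$ and the exponents $O(1)$ denote positive universal constants. A \emph{network} is a feedforward network with ReLU and threshold units and rational weights. Its \emph{size} is the number of bits needed to describe it.

\section{Diffusion Flow Matching}

\subsection{The interpolated process}
Fix $\pi\in\Pi(\mu,\nustar)$ and a noise level $\sigma$. Draw $(X_0,X_1)\sim\pi$ and join the two points by a bridge of $\sigma\sqrt2B$, where $B$ is a Brownian motion. We only use one time at once, so we may write
\begin{equation}\label{eq:interp}
X_t=(1-t)X_0+tX_1+\sigma\sqrt{2t(1-t)}\,Z,
\end{equation}
with $Z\sim\gauss(0,\Id)$ independent of $(X_0,X_1)$. When $\mu=\gauss(0,\Id)$ and $\pi=\mu\otimes\nustar$, these are the noisy observations of an SGM, up to a change of time and scale.

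\subsection{Markovian projection and the generative model}
The \emph{mimicking drift} is
\begin{equation}\label{eq:drift}
\beta_t(x)=\frac{\E[X_1\mid X_t=x]-x}{1-t},\qquad t\in[0,1).
\end{equation}
The diffusion with drift $\beta$ and noise $\sigma\sqrt2\,\dd B_t$, started from $\mu$, has the same time marginals as \eqref{eq:interp}; see \cite{Gyongy,GCD}. Given a network $\hb$, the DFM model is the Euler--Maruyama scheme for this diffusion with $\hb$ in place of $\beta$ and $N$ equal steps. Let $\hat\nu_N$ be its law at time $1$. The excess regression loss of $\hb$ is measured by
\[
e(t)=\E\norm{\hb(t,X_t)-\beta_t(X_t)}^2,\qquad
\loss=\frac1{\sigma^2}\int_0^1e(t)\,\dd t,\qquad
\loss_N=\frac1{\sigma^2N}\sum_{n=0}^{N-1}e(n/N).
\]
The factor $\sigma^{-2}$ comes from Girsanov's theorem. In particular, a smaller $\sigma$ demands a more accurate network. The following is \cite[Theorem 2]{GCD}, after dividing space by $\sigma$.

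\begin{theoremA}
Let $0<\sigma\le1$. Suppose that $\mu,\nustar,\pi$ have positive $\mathrm C^1$ densities, and that the eighth moments of $\mu$ and $\nustar$ and the integrals $\int\norm{\nabla\log\zeta}^8\dd\zeta$, $\zeta\in\{\mu,\nustar,\pi\}$, are at most $\mathsf m$. Then
\[
\KL(\nustar|\hat\nu_N)\le C\loss_N+C(d^4+\sigma^{-8}\mathsf m)/N .
\]
\end{theoremA}

\section{Main results}

\subsection{Approximation and convergence bounds}
We consider latent variable models with a Gaussian decoder.

\begin{assumption}\label{h:target}
$\nustar$ is the law of $G(S)+s\xi$, where $G:\{\pm1\}^k\to[-1,1]^d$, $s\in(0,1]$, $S$ is uniform on $\{\pm1\}^k$, and $\xi\sim\gauss(0,\Id)$ is independent of $S$.
\end{assumption}

Fix an accuracy $\varepsilon\in(0,1)$. Below, $C_0$ is a sufficiently large universal constant.

\begin{assumption}\label{h:noise}
The noise level satisfies $0<\sigma\le(\varepsilon s/2d)^{C_0}$. We set $K=\log(1/\sigma)$.
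\end{assumption}

\begin{theorem}\label{th:gauss}
Assume \textbf{H}\ref{h:target}, \textbf{H}\ref{h:noise} and $d\ge2kK^{18}/s$, and let $\mu=\gauss(0,\Id)$. There are networks $\Enc$, with values in $\{\pm1\}^k$, and $\Dec$, with values in $\R^d$, of constant depth and size at most $\sigma^{-C_0}$, which do not depend on $G$ and have the following property. For every $G$ there is $\pi\in\Pi(\mu,\nustar)$ for which
\begin{equation}\label{eq:net}
\hb(t,x)=\Dec\big(t,x,\Enc(t,x),G(\Enc(t,x))\big)
\end{equation}
satisfies, for all $N\ge\sigma^{-C_0}$,
\[
\loss\le\varepsilon^2,\qquad\loss_N\le\varepsilon^2,\qquad\KL(\nustar|\hat\nu_N)\le\varepsilon^2 .
\]
Moreover, $\KL(\pi|\mu\otimes\nustar)\le kK^{19}/s$.
\end{theorem}

With equality in \textbf{H}\ref{h:noise}, the condition on the dimension reads $d\ge Cks^{-1}\log^{18}(2d/\varepsilon s)$. The overhead in size and the number of steps are then polynomial in $d/\varepsilon s$. We have not tried to optimize the exponents.

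\begin{remark}\label{rem:cont}
Continuous latent variables are covered as well. The proof applies to the law of $Y+s\xi$ whenever $Y\in[-1,1]^d$, $\xi$ is independent of $(S,Y)$, and $\norm{Y-G(S)}_\infty\le\sigma^{C_0}$. One conditions on $(S,Y)$ and uses that the functions \eqref{eq:f} are Lipschitz in $y$. If $Y=g(U)$, with $U$ uniform on $[0,1]^m$ and $g$ Lipschitz with constant $\ell\ge1$, one can take for $S$ the leading binary digits of $U$. This gives $k=O(m\log(m\ell/\sigma))$.
\end{remark}

\begin{remark}
Small noise is equivalent to a wide base. Put $r=t/(1-t)$, so that $X_t/(1-t)=X_0+rX_1+\sigma\sqrt{2r}Z$. Replacing $(X_0,r,\sigma)$ by $(\sigma^{-2}X_0,\sigma^{-2}r,1)$ multiplies this vector by $\sigma^{-2}$, and leaves $\loss$ unchanged for the corresponding estimator of $X_1$. The bound on $\loss$ therefore transfers to unit noise and the base $\gauss(0,\sigma^{-4}\Id)$.
\end{remark}

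The condition $d\ge2kK^{18}/s$ is restrictive when $s$ is very small. The freedom to choose the base takes care of this case.

\begin{theorem}\label{th:base}
Assume \textbf{H}\ref{h:target}, \textbf{H}\ref{h:noise} and $d\ge2kK^{18}$. Let $L=K^2/s$ and
\[
\mu=\big(\tfrac12\gauss(0,1)+\tfrac14\gauss(L,1)+\tfrac14\gauss(-L,1)\big)^{\otimes k}\otimes\gauss(0,1)^{\otimes(d-k)} .
\]
Then all the conclusions of Theorem~\ref{th:gauss} hold.
\end{theorem}

\begin{remark}
For $s=\varepsilon/\sqrt d$, the target is within $\varepsilon$ of the law of $G(S)$ in $2$-Wasserstein distance. Thus Theorem~\ref{th:base} covers every bounded generator with $k\le d/\mathrm{polylog}(d/\varepsilon)$. A generator with a longer input can be padded with zeros until the condition holds, the added coordinates being discarded at time $1$.
\end{remark}

Our last result explains why the usual couplings cannot play this role. Say that $G:\{\pm1\}^k\to\{\pm1\}^d$ is \emph{$(T,\alpha)$-pseudorandom} if no Boolean circuit of size $T$ distinguishes $G(S)$ from a uniform point of $\{\pm1\}^d$ with advantage larger than $\alpha$.

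\begin{theorem}\label{th:lower}
There is a universal $c>0$ such that the following holds. Assume \textbf{H}\ref{h:target} with $s=1/10$, $k\le cd$, and $G$ $(T^{1/c},\alpha)$-pseudorandom, where $T\ge d$ and $\alpha\ge e^{-cd}$. Let $\mu=\gauss(0,\Id)$ and $\sigma\in[0,1]$. If $\pi\in\Pi(\mu,\nustar)$ satisfies
\[
\KL(\pi|\mu\otimes\nustar)\le\tfrac12\log(1/\alpha)-2,
\]
then $e(t)\ge d/400$ for every network $\hb$ of size at most $T$ and every rational $t\in[1/5,1/3]$ of bit length at most $T$.
\end{theorem}

\begin{remark}
Any rule that re-pairs two independent batches of size $n$, such as minibatch optimal transport \cite{Pooladian,Tong}, gives $\pi\le n\,\mu\otimes\nustar$ by a union bound. Hence $\KL(\pi|\mu\otimes\nustar)\le\log n$. If one-way functions secure against polynomial-size circuits exist, there are polynomial-size generators with $k=\lfloor\sqrt d\rfloor$ for which $T$ and $1/\alpha$ are superpolynomial \cite{HILL}. For these targets, all minibatch couplings with polynomial $n$ fail, whereas Theorem~\ref{th:gauss} applies. If $\alpha=2^{-\Omega(k)}$, then mutual information $\Omega(k)$ is necessary and $k\,\mathrm{polylog}(d/\varepsilon)$ is sufficient.
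\end{remark}

\subsection{Related works and comparison with existing literature}

\subsubsection*{Conditional guarantees}
The discretization analysis of \cite{GCD} has been extended and sharpened in \cite{LCHH,GCD2}. These works take the accuracy of the network as a hypothesis. Theorems~\ref{th:gauss} and~\ref{th:base} prove that hypothesis, for a coupling built for the purpose. Data-dependent couplings were proposed in \cite{AGBRV,Pooladian,Tong}, mainly to shorten or straighten the trajectories.

\subsubsection*{Approximation of the drift}
The closest positive result we know is that of Yakovlev and Puchkin \cite{YP}. They study the model $g(U)+s\xi$ of Remark~\ref{rem:cont} for H\"older $g$, and approximate its score by networks of size exponential in the latent dimension $m$. The same dependence appears in \cite{CHZW} for data on a subspace. Our size is that of the generator plus a polynomial, and $m$ can be almost proportional to $d$. Tzen and Raginsky \cite{TR} approximate the F\"ollmer drift by a small network, assuming small networks for the density of the target and its gradient. We assume only a sampler. Dogariu and Bruna \cite{DB} measure the cost of a transport by the Barron norm of its velocity field, without requiring it to be a mimicking drift.

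\subsubsection*{Computational obstructions}
That denoising can be harder than sampling was observed in \cite{KV,GDKZ}. Montanari and Vu \cite{MV} formalized the consequences for SGMs. Their main example, a sparse $n\times n$ matrix of rank one, can be generated to high accuracy from $O(n\log n)$ bits in dimension $n^2$, which is within the range of Theorem~\ref{th:base}. Cryptographic obstructions to score estimation appear in \cite{Song,CKMM}. The case $\pi=\mu\otimes\nustar$ of Theorem~\ref{th:lower} is of the same nature, and we claim no novelty for it.

It is known that such obstructions can be avoided if the drift need not solve the regression problem \cite{MV}, and unconstrained drifts can simulate arbitrary computations \cite{Liu}. One can also give the drift access to $X_0$, as in \cite{ABM}, so that $X_0$ can serve as the latent variable. Here the drift is a function of $(t,X_t)$ only and nearly minimizes the DFM loss over all measurable functions. Both marginals of the coupling are exact.

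\subsection{The proposed methodology}
Conditionally on $S$, the $d$ pairs $(X_{0,i},X_{1,i})$ will be independent. The conditional drift $\beta^S_t$ then acts coordinate by coordinate, and is easy to compute from $S$ and $G(S)$. Since $\beta_t(X_t)=\E[\beta_t^S(X_t)\mid X_t]$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
e(t)\le\E\norm{\hb(t,X_t)-\beta^S_t(X_t)}^2 .
\end{equation}
It is therefore enough that, at each time, either $S$ can be read from $X_t$ without knowing $G$, or $\beta_t^S$ essentially does not depend on $S$.

\emph{Reading.} At the start, each bit $a$ of $S$ is read from one coordinate of $X_0$, its \emph{key}. The key is soon corrupted by $tX_1$. We cannot add redundancy to either endpoint, because both laws are prescribed, so we put it in their dependence. A \emph{relay} multiplies the product law of $(X_{0,i},X_{1,i})$ by $1+a\cos(\theta(x_1+x_0/\rho))$. For large $\theta$ this barely affects the marginals, but it shows in the law of $X_{t,i}$ when $t/(1-t)\approx\rho$, with a phase that does not involve $G(S)$. A chain of relays keeps $S$ readable until shortly before time $1$. The mechanism resembles the plasma echo \cite{GOM}, and the idea of writing on top of a signal unknown to the reader comes from \cite{Costa}.

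\emph{Erasing.} At time $1$ the seed may be computationally hidden, so its last copy has to disappear. While a relay fades, its conditional drift still depends on the bit, so the last copy needs another mechanism. We use the fact that a mixture of bridges of Schr\"odinger type is Markov \cite{Jamison}. Multiplying its density by a function of $x_0$ then leaves the drift unchanged. An \emph{eraser} has this form near the points of a fine lattice of values of $x_1$, and carries the bit in an oscillating function of $x_0$. The Brownian noise smooths the oscillation out, as Gaussian noise smooths a lattice \cite{MR}, while the drift stays the same for both values of the bit. The periodic arrangement makes it unnecessary to know $G(S)$ during this phase.

\section{Conclusion}
With a suitable coupling, DFM represents every bounded latent variable model with a Gaussian decoder and a short enough latent code, at the cost of its generator plus a polynomial. Under standard cryptographic assumptions, SGMs and minibatch couplings do not. Several questions remain. We do not know whether the factor $1/s$ in Theorem~\ref{th:gauss} is necessary, nor how large $\sigma$ can be. Our construction is also asymptotic and not meant for practical use. It would be useful to identify classes of targets for which a coupling with an easy drift can be learned from data.

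\appendix
\section{Postponed proofs}

\subsection{Preliminary results}
Until the end of Section~\ref{sec:main}, we assume \textbf{H}\ref{h:target} and \textbf{H}\ref{h:noise} and set
\[
\eta=\sigma^{20},\qquad R=K^3/s,\qquad g_y(x)=\varphi_{s^2}(x-y)\quad(|y|\le1).
\]
The constants $C,c,O(1)$ do not depend on $C_0$, which is chosen last. In particular, $K$ is as large as we wish. A quantity is \emph{negligible} if its absolute value is at most $Ce^{-cK^2}$, uniformly in all other variables. A negligible quantity stays negligible when multiplied by $\sigma^{-O(1)}$. We write $A\preceq B$ if $A\le(Kd/s)^CB$. By \textbf{H}\ref{h:noise}, this implies $A\le\sigma^{-1/100}B$.

We use the following consequence of the Poisson summation formula. If $|f|\le1$ and $f$ has period $P$ and mean $\bar f$, then
\begin{equation}\label{eq:poisson}
\Big|\int f\,\dd\gauss(m,q)-\bar f\Big|\le\sum_{n\ne0}e^{-2\pi^2n^2q/P^2}.
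\end{equation}

\begin{definition}
A \emph{pattern} consists, for $a=\pm1$, of a probability density $q^a$ on $\R$ and a $\mathrm C^1$ function $c^a:\R^2\to[0,CK]$ with $\norm{\nabla c^a}\le\sigma^{-O(1)}$, such that
\[
c_0(v)=\int c^a(v,x)g_y(x)\,\dd x\qquad\text{and}\qquad c_1(x)=\int c^a(v,x)q^a(v)\,\dd v
\]
differ from $1$ by negligible quantities, for all $v,x\in\R$ and $|y|\le1$.
\end{definition}

\begin{lemma}\label{lem:correct}
For every pattern, $a$ and $y$, there is a coupling $\pi^{a,y}$ of $q^a$ and $g_y$ with density $\hat c(v,x)q^a(v)g_y(x)$, where $\hat c\ge\eta/4$ and $|\hat c-c^a|\le CK\eta$. The function $\hat c$ is $\mathrm C^1$ in $(v,x,y)$, with derivatives bounded by $\sigma^{-O(1)}$. If $c^a\equiv1$, then $\hat c\equiv1$.
\end{lemma}

\begin{proof}
Let $\bar c=\int c_0q^a=\int c_1g_y$ and
\[
\hat c(v,x)=\frac{c^a(v,x)-c_0(v)-c_1(x)+\bar c+1+\eta}{1+\eta}.
\]
Its integrals against $q^a(v)\dd v$ and against $g_y(x)\dd x$ both equal $1$. The remaining claims follow because $1+\bar c-c_0-c_1$ is negligible, and by differentiating under the integral sign.
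\end{proof}

For a single coordinate, let $(V,X)\sim\pi^{a,y}$, let $Z\sim\gauss(0,1)$ be independent, and let $X_t$ be given by \eqref{eq:interp} with endpoints $V$ and $X$. We use the two clocks $r=t/(1-t)$ and $u=1/(\sigma^2r)$, and the variables
\begin{equation}\label{eq:clocks}
\begin{gathered}
W=\frac{X_t}{1-t}=V+rX+\sigma\sqrt{2r}\,Z,\\
\Xi=\frac{X_t}{t\sigma^2}=\frac X{\sigma^2}+uD,\qquad D=V+\sqrt{2/u}\,Z .
\end{gathered}
\end{equation}
Since $X=X_t/t-D/r$, the scalar mimicking drift is
\begin{equation}\label{eq:late}
\beta^{a,y}_t(X_t)=\big(X_t-\E[D\mid\Xi]\big)/t .
\end{equation}

\subsection{Construction of the coupling}
Let $r_0=K^4\sigma^2/s^2$ for Theorem~\ref{th:gauss} and $r_0=1/s$ for Theorem~\ref{th:base}. In both cases let $r_1=1/(2K^4\sigma^2)$ and $r_2=2r_1$. Thus $r\in[r_1,r_2]$ means $u\in[K^4,2K^4]$. We use four kinds of patterns.

\subsubsection*{Idle coordinates}
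Here $q^a=\varphi$ and $c^a\equiv1$.

\subsubsection*{Keys}
Here $c^a\equiv1$. For Theorem~\ref{th:gauss}, take
\[
q^a(v)=\varphi(v)\big(1+a\tanh(\sigma^{-1}\sin Kv)\big),
\]
which has mass one because the perturbation is odd. For Theorem~\ref{th:base}, take $q^{-}=\varphi$ and $q^{+}=\frac12\varphi(\cdot-L)+\frac12\varphi(\cdot+L)$. In both cases $\frac12(q^++q^-)$ is the law of each of the first $k$ coordinates under $\mu$, and $|(\log q^a)'(v)|\le|v|+\sigma^{-O(1)}$.

\subsubsection*{Relays}
Set $\rho_0=r_0$. Let $\rho_{j+1}=(1+sK^{-2})\rho_j$ if $\rho_j<1/s$, and $\rho_{j+1}=(1+K^{-2})\rho_j$ otherwise. For each $\rho=\rho_j\le r_1$, the $j$-th relay is
\[
q^a=\varphi,\qquad c^a(v,x)=1+a\cos\big(\theta(x+v/\rho)\big),\qquad\theta=K\max(1/s,\rho).
\]
This is a pattern, because $\theta s\ge K$ and $\theta/\rho\ge K$. Since $\log(r_1/r_0)\le4K$, there are at most $CK^3/s$ relays for Theorem~\ref{th:gauss} and at most $CK^3$ for Theorem~\ref{th:base}.

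\subsubsection*{Erasers}
Fix a smooth even $\psi:\R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Fix a smooth odd nondecreasing $\chi:\R\to[-4,4]$ with bounded derivative and $\chi(p)=p$ on $[-3,3]$. Write $p=z/(2K^2)$ and $\lambda=K^8$, and let
\[
\Lambda(v,z)=K\varphi(K(v-p)),\qquad M(v,z)=\Lambda(v,z)\,e^{-K^2v^2/2}\cos(K^2v).
\]
For $|z|\le\lambda/2$, define
\begin{align*}
\bar F(v,z)&=\psi(z/K^6)\,K\varphi\big(K(v-\chi(p))\big)+\big(1-\psi(z/K^6)\big)\varrho(v),\\
\tilde F(v,z)&=\psi(p)M(v,z),
\end{align*}
where $\varrho$ is determined by $\lambda^{-1}\int_{-\lambda/2}^{\lambda/2}\bar F(v,z)\,\dd z=\varphi(v)$. Extend these functions by $\bar F(v,z+\lambda)=\bar F(v,z)$ and $\tilde F(v,z+\lambda)=-\tilde F(v,z)$. The eraser is
\[
q^a=\varphi,\qquad c^a(v,x)=(\bar F+a\tilde F)(v,x/\sigma^2)\big/\varphi(v).
\]

Let us check that this is a pattern. For $|m|\le4$, the inequality $v^2\le2(v-m)^2+32$ gives
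\begin{equation}\label{eq:ratio}
K\varphi(K(v-m))\le CKe^{-K^2(v-m)^2/4}\varphi(v).
\end{equation}
The first term of $\bar F$ therefore has average over $z$ at most $(6K^6/\lambda)\,CK\varphi(v)\le\varphi(v)/2$. Hence $\varrho$ is a probability density and $\varrho\le2\varphi$. For $|p|\le3$ we have $\bar F=\Lambda$, so $|\tilde F|\le\bar F$ everywhere. Together with \eqref{eq:ratio}, this gives $0\le c^a\le CK$ and the bound on $\nabla c^a$.

The function $c^a(v,\cdot)$ has period $2\lambda\sigma^2$ and mean $1$, so $c_0-1$ is negligible by \eqref{eq:poisson}. Next, $\int\bar F\,\dd v=1$. Completing the square shows that, with $\vartheta=1+K^2q$,
\begin{equation}\label{eq:gauss}
\int e^{-K^2v^2/2}\cos(K^2v)\,\varphi_q(v-m)\,\dd v
=\vartheta^{-1/2}\exp\Big(-\frac{K^2m^2+K^4q}{2\vartheta}\Big)\cos\frac{K^2m}{\vartheta}.
\end{equation}
Taking $q=K^{-2}$ gives $|\int\tilde F\,\dd v|\le e^{-K^2/4}$, so $c_1-1$ is negligible too.

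\subsubsection*{The coupling}
To the $j$-th bit of $S$ we assign coordinate $j$ as its key. We also assign to it $\lceil K^2\rceil$ coordinates for each relay and $\lceil K^{18}\rceil$ eraser coordinates. The total per bit is at most $2K^{18}/s$ for Theorem~\ref{th:gauss} and $2K^{18}$ for Theorem~\ref{th:base}, so all these coordinates can be chosen distinct. The others are idle. Let $j(i)$ be the bit assigned to coordinate $i$, chosen arbitrarily if $i$ is idle. Let $\pi_i^{a,y}$ be given by Lemma~\ref{lem:correct} for the pattern of coordinate $i$. We define
\[
\pi=2^{-k}\sum_{S\in\{\pm1\}^k}\ \bigotimes_{i=1}^d\pi_i^{S_{j(i)},\,G_i(S)} .
\]

\begin{lemma}\label{lem:pi}
We have $\pi\in\Pi(\mu,\nustar)$ and $\KL(\pi|\mu\otimes\nustar)\le kK^{19}/s$. Theorem~A applies with $\mathsf m=\sigma^{-O(1)}$. Moreover, $\sup_{t<1}\E\norm{\beta_t(X_t)}^2\le\sigma^{-C_1}$ for a universal $C_1$.
\end{lemma}

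\begin{proof}
Given $S$, the law of $X_1$ is $\gauss(G(S),s^2\Id)$. Also given $S$, the coordinates of $X_0$ are independent, and they are standard Gaussian except for the keys. Each bit has exactly one key, so averaging over $S$ gives $\mu$.

The density of the $S$-th component with respect to $\mu\otimes\gauss(G(S),s^2\Id)$ is a product of factors bounded by $CK$, one for each non-idle coordinate. Joint convexity of $\KL$ gives the second claim.

Each component has a positive $\mathrm C^1$ density, and by Lemma~\ref{lem:correct} its score has eighth moment at most $\sigma^{-O(1)}$. The score of a mixture is a conditional expectation of the scores of its components, so the same bound holds for $\pi$. The same argument applies to $\mu$ and $\nustar$, whose eighth moments are also at most $\sigma^{-O(1)}$. Finally, integration by parts in $x_1$ gives, as in \cite{GCD},
\[
\beta_t(X_t)=\E\big[X_1-X_0+2\sigma^2\nabla_{x_1}\log\pi(X_0,X_1)\,\big|\,X_t\big].
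\]
Jensen's inequality concludes the proof.
\end{proof}

From now on, $\delta=\sigma^{C_1+3}$.

\subsection{Reading and erasing a bit}
We first describe the law of $\Xi$ for $\delta\le u\le2K^4$. Put $\kappa=1+u^{-1/2}$. For a function $F(v,z)$, define
\begin{align*}
TF(w)&=\iint F(v,z)\,\varphi_{2u}(w-z-uv)\,\dd v\,\dd z,\\
T'F(w)&=\iint\frac{w-z}{u}\,F(v,z)\,\varphi_{2u}(w-z-uv)\,\dd v\,\dd z .
\end{align*}
We often substitute $z=w-uv-\sqrt{2u}Z$. Then $Z$ is integrated against $\varphi$, and $(w-z)/u=v+\sqrt{2/u}\,Z$. Since $\kappa\le\sigma^{-O(1)}$, two facts follow.
\begin{enumerate}
\item[(N1)] If $|F|\le CK\varphi(v)$, the region $\max(|v|,|Z|)\ge K$ contributes negligibly to $TF$ and $T'F$.
\item[(N2)] If $F/\varphi(v)$ is negligible, so are $TF$ and $T'F$.
\end{enumerate}

The next lemma says that, at these times, $g_y$ can be treated as locally constant.

\begin{lemma}\label{lem:flat}
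For any of our patterns, let $F^a(v,z)=q^a(v)c^a(v,\sigma^2z)$ and $\tilde g(z)=\sigma^2g_y(\sigma^2z)$. If $\delta\le u\le2K^4$ and $|\Phi|\le1$, then
\[
\Big|\E\Phi(\Xi)-\int\Phi\,(TF^a)\,\tilde g\Big|\preceq\sigma^2,\qquad
\Big|\E[D\Phi(\Xi)]-\int\Phi\,(T'F^a)\,\tilde g\Big|\preceq\sigma^2\kappa .
\]
\end{lemma}

\begin{proof}
For $j\in\{0,1\}$, the change of variable $w=x/\sigma^2+uD$ gives
\[
\E[D^j\Phi(\Xi)]=\int\Phi(w)\,\E\big[D^j\,\hat c\big(V,\sigma^2(w-uD)\big)\,\tilde g(w-uD)\big]\dd w,
\]
where $(V,Z)\sim q^a\otimes\varphi$ on the right. Replacing $\hat c$ by $c^a$, and then $\tilde g(w-uD)$ by $\tilde g(w)$, produces the integrals in the statement. Since $\norm{\tilde g(\cdot-h)-\tilde g}_{\mathrm L^1}\le|h|\sigma^2/s$, the total error is at most
\[
CK\,\E\big[|D|^j(\eta+u|D|\sigma^2/s)\big].
\]
We conclude with $\E D^2\preceq\kappa^2$ and $u\kappa\preceq1$.
\end{proof}

\begin{lemma}\label{lem:eraser}
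Let $\delta\le u\le2K^4$, $A=2K^2+u$, $\omega=w/A$ and $\vartheta=1+2K^2/A\in[1,2]$.
\begin{enumerate}
\item[(i)] We have $T\Lambda=2K^2/A$, $T'\Lambda=\omega\,T\Lambda$, $T'M=\omega\,TM$ and
\[
TM(w)=\frac{2K^2}{A\sqrt\vartheta}\exp\Big(-\frac{K^2\omega^2+2K^4/A}{2\vartheta}\Big)\cos\frac{K^2\omega}{\vartheta}.
\]
\item[(ii)] For $|w|\le\lambda/2$, the quantities $T(\tilde F-M)(w)$ and $T'(\tilde F-M)(w)$ are negligible.
\item[(iii)] For $|w|\le A$, the quantities $T(\bar F-\Lambda)(w)$ and $T'(\bar F-\Lambda)(w)$ are negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The exponent of $\Lambda$ contains the cross term $vz/2$, and that of $\varphi_{2u}(w-z-uv)$ contains $-vz/2$. They cancel, and
\begin{equation}\label{eq:factor}
\Lambda(v,z)\,\varphi_{2u}(w-z-uv)=\frac{2K^2}{A}\,\varphi_{2/A}(v-\omega)\,\varphi_{4K^2u/A}(z-2K^2\omega).
\end{equation}
Under this product measure, $(w-z)/u$ has mean $\omega$, while $M/\Lambda$ depends only on $v$. This gives the first three identities. The fourth is \eqref{eq:gauss} with $q=2/A$.

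(ii) Outside the central period, $\tilde F$ vanishes unless $|z|\ge\lambda-6K^2$. In that case $|uv+\sqrt{2u}Z|\ge\lambda/4$, which forces $\max(|v|,|Z|)\ge K$, and (N1) applies. It remains to treat $(1-\psi(p))M$, which vanishes unless $|p|\ge2$. Since $(v-p)^2+v^2\ge v^2/2+p^2/3$, this function is bounded by $K\exp(-K^2v^2/4-2K^2/3)$, and (N2) applies.

(iii) We have $\bar F=\Lambda$ for $|z|\le6K^2$. We show that $|z|>6K^2$ contributes negligibly for each of the two functions. For $\Lambda$ this follows from \eqref{eq:factor}, where $z$ has mean in $[-2K^2,2K^2]$ and variance at most $4K^2$.

For $\bar F$, the region $|z|>2K^6$ forces $\max(|v|,|Z|)\ge K$, and (N1) applies. By symmetry, we are left with $6K^2<z\le2K^6$, where $\bar F=K\varphi(K(v-m))$ with $m=\chi(p)\in[3,4]$. If $v<2$, then \eqref{eq:ratio} and (N2) apply. If $v\ge2$, then
\[
\sqrt{2u}\,Z=w-z-uv\le-A\le-2K\sqrt{2u},
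\]
and (N1) applies.
\end{proof}

\begin{lemma}[Reading]\label{lem:read}
Let $0\le r\le r_2$. For each bit $S_j$ there are a set $I_j$ of coordinates assigned to it and a function $\Phi_t:\R\to[-1,1]$, neither depending on $G$, such that
\[
S_j\cdot\frac1{|I_j|}\sum_{i\in I_j}\Phi_t(X_{t,i})\ge\sigma
\]
outside an exceptional event. Its probability is at most $C\sqrt\sigma$ when $r\le r_0$ in the setting of Theorem~\ref{th:gauss}, and is negligible otherwise.
\end{lemma}

\begin{proof}
We condition on $S$, put $a=S_j$, and express $\Phi_t$ through the variables \eqref{eq:clocks}.

\emph{The window $[0,r_0]$.} We use the key. For Theorem~\ref{th:gauss}, the statistic is $\sin(KW)$. Since $q^a\le2\varphi$, the event $|\sin KV|\le2\sqrt\sigma$ has probability at most $C\sqrt\sigma$. Where $a\sin Kv<-2\sqrt\sigma$, we have $q^a\le2e^{-4/\sqrt\sigma}\varphi$. Also $K\,\E|W-V|\preceq\sigma^2$. By Markov's inequality, $a\sin KW\ge\sqrt\sigma$ with probability at least $1-C\sqrt\sigma$.

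For Theorem~\ref{th:base}, the statistic is $|W|-L/2$, clipped to $[-1,1]$. Except with negligible probability, $W$ is within $CK/s\le L/4$ of $0$ if $a=-1$, and of $\pm L$ if $a=1$.

\emph{The windows $[\rho_l,\rho_{l+1}]$, which cover $[r_0,r_1]$.} We use the copies of the $l$-th relay. Let $\rho=\rho_l$ and $\Theta=\theta(X+V/\rho)$. By Lemma~\ref{lem:correct}, $\E[a\cos\Theta]=1/2+O(K\eta)$. If $\rho\ge1/s$, the statistic is $\cos(\theta W/r)$, and
\[
\theta W/r-\Theta=\theta(1/r-1/\rho)V+\theta\sigma\sqrt{2/r}\,Z .
\]
Both coefficients are at most $1/K$ in absolute value, the second because $\rho\le r_1$. If $\rho<1/s$, the statistic is $\cos(\theta W/\rho)$, and
\[
\theta W/\rho-\Theta=\theta(r/\rho-1)X+(\theta\sigma\sqrt{2r}/\rho)Z .
\]
Both coefficients are at most $2/K$, the second because $\rho\ge K^4\sigma^2/s^2$. In either case, $a$ times the statistic has mean at least $1/4$. Hoeffding's inequality for $\lceil K^2\rceil$ independent coordinates gives the claim.

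\emph{The window $[r_1,r_2]$.} We use the erasers. The statistic is $\Phi(\Xi)$, where $\Phi(w)=(1-K^2|w|/A)_+$ for $|w|\le\lambda/2$ and $\Phi(w+\lambda)=-\Phi(w)$. Here $A\ge K^4$, so Lemma~\ref{lem:eraser}(i) gives $TM\ge cK^2/A$ for $|w|\le A/K^2$. The function $\Phi\,T\bar F$ has mean zero over a period $2\lambda$. By Lemma~\ref{lem:eraser}(ii), the mean of $a\Phi\,TF^a$ is therefore
\[
\frac1\lambda\int_{-\lambda/2}^{\lambda/2}\Phi\,T\tilde F\ge cK^{-8}.
\]
Lemma~\ref{lem:flat} and \eqref{eq:poisson} give $\E[a\Phi(\Xi)]\ge cK^{-8}$. Hoeffding's inequality for $\lceil K^{18}\rceil$ independent coordinates bounds the exceptional probability by $e^{-cK^2}$.
\end{proof}

\begin{lemma}[Erasing]\label{lem:erase}
Let $b(u,w)=T'\bar F(w)/(T\bar F(w)+\eta)$ for an eraser, and $b=0$ for the other patterns. This function depends on neither $a$ nor $y$. For $\delta\le u\le K^4$ and all $a,y$,
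\[
\E\big|\E[D\mid\Xi]-b(u,\Xi)\big|^2\preceq\sigma^{4/3}/u .
\]
\end{lemma}

\begin{proof}
We first prove that, uniformly in $w$,
\begin{equation}\label{eq:residual}
|b|\le3K\kappa,\qquad|T'F^a-b\,TF^a|\le\sigma^2\kappa .
\end{equation}
For idle coordinates and keys, $T'F^a=\int vq^a(v)\,\dd v$. This vanishes by symmetry, except for the key of Theorem~\ref{th:gauss}. For that key, expanding the periodic factor in a Fourier series bounds it by $\sum_n|n|Ke^{-n^2K^2/2}$, which is negligible.

For a relay, with $V,Z$ independent standard Gaussians,
\[
T'F^a(w)=a\,\E\Big[D\cos\Big(\theta\sigma^2w+\theta(1/\rho-1/r)V-\theta\sigma\sqrt{2/r}\,Z\Big)\Big].
\]
Since $r\ge r_2\ge2\rho$, the vector of coefficients of $(V,Z)$ has norm $h\ge K/2$. The expectation is at most $C\kappa he^{-h^2/2}$ in absolute value, which is negligible.

For an eraser, (N1) gives $|T'\bar F|\le2K\kappa\,T\bar F$ up to a negligible term. This proves the bound on $b$. For the second bound we may assume $|w|\le\lambda/2$, because a shift by $\lambda$ only changes the sign of $a$. By the definition of $b$ and Lemma~\ref{lem:eraser}(i)--(ii), up to a negligible term,
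\[
T'F^a-b\,TF^a=\eta b+a(\omega-b)\,TM .
\]
If $|\omega|>1$, the last term is negligible, because $|TM|\le e^{-K^2\omega^2/4}$. If $|\omega|\le1$, Lemma~\ref{lem:eraser}(i) and (iii) show that $T'\bar F-\omega\,T\bar F$ is negligible and that $T\bar F\ge1/(2K^2)$. Hence $|b-\omega|\le CK^2\eta$. This proves \eqref{eq:residual}.

Let $\Delta=\E[D\mid\Xi]-b(u,\Xi)$. Apply the second estimate of Lemma~\ref{lem:flat} to the sign of $\Delta$, and the first to this sign multiplied by $b/(3K\kappa)$. With \eqref{eq:residual}, this gives $\E|\Delta|\preceq\sigma^2\kappa$. Also $\E\Delta^4\preceq\kappa^4$ by Jensen's inequality. H\"older's inequality yields
\[
\E\Delta^2\le(\E|\Delta|)^{2/3}(\E\Delta^4)^{1/3}\preceq\sigma^{4/3}\kappa^2\preceq\sigma^{4/3}/u.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{th:gauss} and~\ref{th:base}}\label{sec:main}

\subsubsection*{Scalar denoisers}
Fix a coordinate and $t\in[\delta,1-\delta]$. For $j\in\{0,1\}$, let
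\[
p_j(t,x,y)=\iint(x')^j\,\varphi_{2\sigma^2t(1-t)}\big(x-(1-t)v-tx'\big)\,\pi^{a,y}(\dd v,\dd x').
\]
Then $p_0$ is the density of $X_t$, and $m=p_1/p_0$ is the conditional mean of $X$ given $X_t=x$. Define
\begin{equation}\label{eq:f}
f^a(t,x,y)=\frac{p_1}{p_0+\eta},\quad\text{clipped to }[-R,R].
\end{equation}
The Gaussian kernel has variance at least $\sigma^2\delta$. By Lemma~\ref{lem:correct}, the functions $p_0,p_1$ and their first derivatives are thus bounded by $\sigma^{-O(1)}$. Hence $f^a$ is $\sigma^{-O(1)}$-Lipschitz.

Before clipping, the error in $m$ is $|m|\eta/(p_0+\eta)$. By the Cauchy--Schwarz inequality, its second moment is at most
\[
(\E X^4)^{1/2}\Big(\int\min(p_0,\eta)\,\dd x\Big)^{1/2}\le C\big(2R\eta+\mathbb P(|X_t|>R)\big)^{1/2}.
\]
The probability here is negligible. So is the effect of clipping, since $\E(|m|-R)_+^2\le\E(|X|-R)_+^2$. Therefore
\begin{equation}\label{eq:ferr}
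\E\big|f^a(t,X_t,y)-\E[X\mid X_t]\big|^2\preceq\sigma^{10}.
\end{equation}

\subsubsection*{The networks}
We first clip each $x_i$ to $[-R,R]$. For $t\ge\delta$ and $r\le r_2$, the $j$-th output of $\Enc$ is the sign of the average in Lemma~\ref{lem:read}. At other times its value is irrelevant. On input $(t,x,a,y)$, with $a\in\{\pm1\}^k$ and $y\in[-1,1]^d$, the $i$-th output of $\Dec$ is
\[
\begin{cases}
\big(f_i^{a_{j(i)}}(t,x_i,y_i)-x_i\big)/(1-t)&\text{if }t\ge\delta\text{ and }r\le r_2,\\[2pt]
\big(x_i-b_i(u,x_i/(t\sigma^2))\big)/t&\text{if }r>r_2\text{ and }t\le1-\delta,\\[2pt]
0&\text{if }t\notin[\delta,1-\delta].
\end{cases}
\]
Here $f_i$ and $b_i$ are the functions of \eqref{eq:f} and Lemma~\ref{lem:erase} for coordinate $i$. In the second case, $\delta\le u\le K^4$.

On each time window, every scalar function in this description has at most three real arguments. Its supremum and Lipschitz constant on the relevant box are at most $\sigma^{-O(1)}$. For $b_i$, this follows by differentiating $T\bar F$ and $T'\bar F$, because $u\ge\delta$ and the denominator is at least $\eta$. Piecewise linear interpolation on a regular simplicial grid approximates each such function within $\sigma^{10}$ by a ReLU network of constant depth and size $\sigma^{-O(1)}$. Threshold units take the signs and select the window. The endpoints of the windows can be taken rational, since moving them slightly affects only the constants above. Lemma~\ref{lem:read} has margin $\sigma$, so the interpolation does not alter the bits read. This defines $\Enc$ and $\Dec$, and neither depends on $G$.

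\subsubsection*{The error}
For $t\notin[\delta,1-\delta]$, Lemma~\ref{lem:pi} gives $e(t)\le\sigma^{-C_1}$. At the other times we use \eqref{eq:jensen}. There, $\norm{\hb}$ and the fourth moment of $\norm{\beta^S_t(X_t)}$ are at most $\sigma^{-O(1)}$. Events of negligible probability, such as $\max_i|X_{t,i}|>R$, therefore contribute negligibly.

Suppose $r\le r_2$, so that $1/(1-t)\le\sigma^{-2}$. By \eqref{eq:ferr}, the event $\Enc(t,X_t)=S$ contributes $\preceq\sigma^6$. Its complement has negligible probability, except when $r\le r_0$ in Theorem~\ref{th:gauss}, where the probability is at most $Ck\sqrt\sigma$. In that case $t\le1/2$, so $\norm{\hb}$ and the fourth moment of $\norm{\beta_t^S(X_t)}$ are $\preceq1$. The Cauchy--Schwarz inequality then bounds the contribution by $\preceq\sigma^{1/4}$.

Suppose $r>r_2$, so that $t\ge1/2$. By \eqref{eq:late} and Lemma~\ref{lem:erase}, $e(t)\preceq\sigma^{4/3}/u\le\sigma^{10/3}/(1-t)$.

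Altogether,
\[
e(t)\preceq\sigma^{-C_1}\one\{t\notin[\delta,1-\delta]\}+\sigma^{1/4}\one\{t\le K^4\sigma^2/s^2\}+\frac{\sigma^3}{1-t}\one\{t\le1-\delta\}.
\]
The integral of the right-hand side is $\preceq\sigma^{2+1/4}$, and so is its Riemann sum with any step $1/N\le\delta$. Hence $\loss$ and $\loss_N$ are at most $\sigma^{1/5}$. By Lemma~\ref{lem:pi} and Theorem~A,
\[
\KL(\nustar|\hat\nu_N)\le C\sigma^{1/5}+\sigma^{-O(1)}/N .
\]
For $C_0$ large enough and $N\ge\sigma^{-C_0}$, all three quantities are at most $\varepsilon^2$. The bound on $\KL(\pi|\mu\otimes\nustar)$ is part of Lemma~\ref{lem:pi}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
Suppose $e(t)<d/400$, and note that $r=t/(1-t)\in[1/4,1/2]$. Write $X_1=Y+s\xi$ with $Y=G(S)$. Let $\mathbb Q$ be the law under which $X_0,S,\xi,Z$ are independent. Let $\mathbb P$ be the law under which $(X_0,X_1)\sim\pi$, the conditional law of $S$ given $(X_0,X_1)$ is its $\mathbb Q$-conditional law given $X_1$, and $Z$ is independent of the rest. Then $\KL(\mathbb P|\mathbb Q)=\KL(\pi|\mu\otimes\nustar)$. We exhibit an event that is likely under $\mathbb P$ and unlikely under $\mathbb Q$.

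\emph{Under $\mathbb P$.} We have $X_t/(1-t)=rY+\zeta$, where $\zeta=X_0+rs\xi+\sigma\sqrt{2r}Z$. Let $\hat Y$ minimize $\norm{X_t/(1-t)-ry}$ over $y$ in the range of $G$. Then $r\norm{\hat Y-Y}^2\le2\langle\zeta,\hat Y-Y\rangle$. Each of $X_0,\xi,Z$ is standard Gaussian, so the Gaussian maximal inequality gives
\[
\E\norm{\hat Y-Y}^2\le\frac4r\,\E\max_y|\langle\zeta,y\rangle|\le C\sqrt{kd}\le d/400
\]
for $c$ small. Let $m=\E[X_1\mid X_t]$ and $\hat m=X_t+(1-t)\hb(t,X_t)$. Since $m$ is the best estimator of $X_1$,
\[
\norm{m-Y}_{\mathrm L^2}\le\norm{\hat Y-Y}_{\mathrm L^2}+2s\sqrt d\le\sqrt d/4 .
\]
Also $\norm{\hat m-m}_{\mathrm L^2}\le\sqrt d/20$ by assumption, so $\E\norm{\hat m-Y}^2\le0.09\,d$. Let $\mathsf A$ be the event that $\operatorname{sign}\hat m_i=Y_i$ for at least $4d/5$ indices $i$. Each wrong sign contributes at least $1$ to $\norm{\hat m-Y}^2$. Markov's inequality gives $\mathbb P(\mathsf A)\ge1/2$.

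\emph{Under $\mathbb Q$.} First replace $Y$ by a uniform point of $\{\pm1\}^d$. The pairs $(Y_i,X_{t,i})$ are then independent. The best guess of $Y_i$ is correct with probability at most $\int_{-\infty}^{1/2}\varphi<0.7$. Conditioning on $X_t$ shows that the number of correct signs of any estimator is stochastically dominated by a binomial variable with parameters $(d,0.7)$. By Hoeffding's inequality, $\mathsf A$ has probability at most $e^{-d/50}$.

We now turn $\mathsf A$ into a Boolean test. For fixed $t$, the signs of $\hat m$ are constant on the cells of an arrangement of at most $2^{O(T)}$ hyperplanes in $\R^d$. Whatever the value of $Y$, the vector $X_t$ is Gaussian with covariance at least $\frac49\Id$. It thus lies within distance $h$ of a given hyperplane with probability at most $2h$. Consequently, truncating $X_0,\xi,Z$ and rounding them to $T^{O(1)}$ bits changes $\one_{\mathsf A}$ with probability at most $e^{-d}$. For fixed rounded values, $\one_{\mathsf A}$ is computed from $Y$ by a Boolean circuit of size $T^{O(1)}$. For $c$ small, pseudorandomness gives
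\[
\mathbb Q(\mathsf A)\le\alpha+e^{-d/50}+2e^{-d}\le4\alpha .
\]
By the data processing inequality,
\[
\KL(\pi|\mu\otimes\nustar)\ge\mathbb P(\mathsf A)\log\frac1{\mathbb Q(\mathsf A)}-\log2\ge\frac12\log\frac1\alpha-2\log2,
\]
which contradicts the hypothesis. \qed

\begin{thebibliography}{99}
\small

\bibitem{ABV} M.~S. Albergo, N.~M. Boffi and E.~Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.

\bibitem{AGBRV} M.~S. Albergo, M.~Goldstein, N.~M. Boffi, R.~Ranganath and E.~Vanden-Eijnden. Stochastic interpolants with data-dependent couplings. arXiv:2310.03725.

\bibitem{BDDD} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

\bibitem{CHZW} M.~Chen, K.~Huang, T.~Zhao and M.~Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. \emph{ICML}, 2023.

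\bibitem{CCLLSZ} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R. Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.

\bibitem{CKMM} S.~Chewi, A.~Kalavasis, A.~Mehrotra and O.~Montasser. DDPM score matching and distribution learning. Preprint, 2025.

\bibitem{CDG} G.~Conforti, A.~Durmus and M.~Gentiloni~Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 2025.

\bibitem{Costa} M.~Costa. Writing on dirty paper. \emph{IEEE Trans. Inform. Theory} 29, 1983.

\bibitem{ABM} V.~De~Bortoli, G.-H. Liu, T.~Chen, E.~A. Theodorou and W.~Nie. Augmented bridge matching. Preprint, 2023.

\bibitem{DB} E.~Dogariu and J.~Bruna. Barron optimal transport I: generative modeling. arXiv:2610.10875.

\bibitem{GCD} M.~Gentiloni~Silveri, G.~Conforti and A.~Durmus. Theoretical guarantees in KL for Diffusion Flow Matching. \emph{NeurIPS}, 2024.

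\bibitem{GCD2} M.~Gentiloni~Silveri, G.~Conforti and A.~Durmus. Diffusion Flow Matching: dimension-improved KL bounds and Wasserstein guarantees. arXiv:2606.16610.

\bibitem{GDKZ} D.~Ghio, Y.~Dandi, F.~Krzakala and L.~Zdeborov\'a. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. \emph{Proc. Natl. Acad. Sci. USA} 121, 2024.

\bibitem{GOM} R.~W. Gould, T.~M. O'Neil and J.~H. Malmberg. Plasma wave echo. \emph{Phys. Rev. Lett.} 19, 1967.

\bibitem{Gyongy} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71, 1986.

\bibitem{HILL} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28, 1999.

\bibitem{Jamison} B.~Jamison. Reciprocal processes. \emph{Z. Wahrsch. Verw. Gebiete} 30, 1974.

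\bibitem{KV} F.~Koehler and T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. arXiv:2310.01762.

\bibitem{Lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.

\bibitem{LGL} X.~Liu, C.~Gong and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.

\bibitem{LCHH} Yuhao Liu, Y.~Chen, R.~Hu and L.~Huang. Finite-time analysis of discrete-time stochastic interpolants. \emph{ICML}, 2025.

\bibitem{Liu} Yuxi Liu. Perfect diffusion is $\mathsf{TC}^0$ -- bad diffusion is Turing-complete. arXiv:2507.12469.

\bibitem{MR} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37, 2007.

\bibitem{MV} A.~Montanari and V.~Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.

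\bibitem{Pooladian} A.-A. Pooladian, H.~Ben-Hamu, C.~Domingo-Enrich, B.~Amos, Y.~Lipman and R.~T.~Q. Chen. Multisample flow matching: straightening flows with minibatch couplings. \emph{ICML}, 2023.

\bibitem{Song} M.~J. Song. Cryptographic hardness of score estimation. \emph{NeurIPS}, 2024.

\bibitem{Tong} A.~Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. \emph{Trans. Mach. Learn. Res.}, 2024.

\bibitem{TR} B.~Tzen and M.~Raginsky. Theoretical guarantees for sampling and inference in generative models with latent diffusions. \emph{COLT}, 2019.

\bibitem{YP} K.~Yakovlev and N.~Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. \emph{COLT}, 2025.

\end{thebibliography}

\end{document}
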